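# Randomization Provably Accelerates Nonconvex Finite Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of first-order queries needed to find an $\varepsilon$-stationary point of $\max_{1\le i\le m}f_i(x)$, where the $f_i$ are smooth, Lipschitz and nonconvex. Existing methods need $\tilde O(\varepsilon^{-3})$ queries for large $m$, as in general nonconvex–concave problems. We show that the optimal deterministic complexity is $\tilde\Theta(\min\{\varepsilon^{-8/3},\,m+m^{2/5}\varepsilon^{-2}\})$. We then give a randomized algorithm that uses $\tilde O(\varepsilon^{-5/2})$ queries, with polylogarithmic dependence on $m$ and none on the dimension. Randomization therefore gives a polynomial speedup, although the saddle function is smooth and the oracle returns its full gradient exactly.

## 1 Introduction

We consider the finite minimax problem

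$$\min_{x\in\mathbb R^p}\Big[f(x)=\max_{1\le i\le m}f_i(x)=\max_{y\in\mathcal Y}g(x,y)\Big],\qquad g(x,y)=\sum_i y_if_i(x),\tag{P}$$

where $\mathcal Y$ is the probability simplex. Each $f_i$ is $L$-smooth and $G$-Lipschitz, and $f(x_0)-\inf f\le\Delta$. We state our bounds in terms of

$$N=L\Delta/\varepsilon^2,\qquad \kappa=G/\varepsilon,$$

both assumed to be at least $1$.

Thekumparampil, Jain, Netrapalli and Oh [TJNO19] find stationary points of smooth nonconvex–concave problems with $\tilde O(\varepsilon^{-3})$ gradient queries. For that class the exponent $3$ is now known to be optimal [PZL26, WGY26]. They also treat (P) separately and obtain the same exponent: their Prox-FDIAG method solves $O(N)$ linearized subproblems with $\tilde O(\kappa)$ passes over the components each. This raises the question of whether the finite problem is really as hard as the general one.

We show that it is easier, and that its complexity depends on whether the algorithm may use randomness. This dependence is invisible in a single subproblem. A subproblem is essentially a matrix game, whose complexity has exponent $2/3$ for both deterministic and randomized algorithms [KOS26, KS24, WF26]. The difference lies in what can be shared between subproblems. When $m$ is large, a deterministic algorithm can be forced to pay for each of them in full. A Gaussian sketch of the Jacobian preconditions many of them at once.

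**Summary of contributions** (see also Table 1):

1. A deterministic algorithm with $\tilde O(\min\{N\kappa^{2/3},\,m+Nm^{2/5}\})$ queries.
2. A randomized algorithm with $\tilde O(N\kappa^{1/2}+(N\kappa)^{2/3})$ queries.
3. A lower bound for all deterministic algorithms that matches item 1 up to logarithms, for every $m$, when $L\Delta\le G^2$ and $N$ exceeds a constant.

| Setting | Earlier methods | Our algorithms | Our lower bound |
|---|---|---|---|
| Deterministic, $m\le\varepsilon^{-5/3}$ | $\tilde O(\min\{m\varepsilon^{-2},\varepsilon^{-3}\})$ | $\tilde O(m^{2/5}\varepsilon^{-2})$ | $\tilde\Omega(m^{2/5}\varepsilon^{-2})$ |
| Deterministic, $m\ge\varepsilon^{-5/3}$ | $\tilde O(\varepsilon^{-3})$ | $\tilde O(\varepsilon^{-8/3})$ | $\tilde\Omega(\varepsilon^{-8/3})$ |
| Randomized, $m\ge\varepsilon^{-5/3}$ | $\tilde O(\varepsilon^{-3})$ | $\tilde O(\varepsilon^{-5/2})$ | – |

*Table 1: Queries to $\nabla g$ for fixed $L,G,\Delta$. The earlier bounds come from the prox-linear methods of [TJNO19, DP19].*

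**Related works.** Karmarkar, O'Carroll and Sidford [KOS26] solve ball–simplex games with $\tilde O(\varepsilon^{-2/3})$ matrix–vector products by learning the matrix during the solve. The $N\kappa^{2/3}$ branch of our upper bound is essentially their result inside a prox-linear method. The other branch needs a solver whose cost ignores an arbitrarily large known part of the matrix. We obtain one by combining their learning idea with a level method [LNN95]. Infrequent recomputation of derivatives is also an established idea; see [DCJ23].

Preconditioning by sketches appears in [RT08, PW16]. Our sketch is too small to be a subspace embedding, and it is reused as the iterate moves. Randomization is known to help for finite sums with component oracles [WS16] and for general nonsmooth nonconvex functions [JKLSZ23]. Here, in contrast, the oracle returns the whole gradient of a smooth function.

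Our lower bound builds on the nonconvex chains of [CDHS20]. As in [LLX23], linear constraints slow the chain down. As in [KS24], the columns of a matrix are chosen orthogonal to earlier dual queries. Two further issues arise in (P): all constraints share one unit of dual mass, and a limited supply of components must be reused.

**Notations.** We write $F=(f_1,\dots,f_m)$ and $J(x)\in\mathbb R^{m\times p}$ for its Jacobian. The norm $\|\cdot\|$ is Euclidean. The symbols $c,C$ and $O(\cdot)$ refer to absolute constants, and tildes hide powers of $\log(2mN\kappa)$.

**Paper organization.** Section 2 reduces (P) to linearized subproblems. Sections 3 and 4 give the deterministic and randomized algorithms. Section 5 proves the lower bound, and Section 6 concludes. The appendix contains the remaining proofs.

## 2 Preliminaries and background material

### 2.1 Oracle and stationarity

A query $(x,y)\in\mathbb R^p\times\mathcal Y$ returns $\nabla_yg=F(x)$ and $\nabla_xg=J(x)^\top y$. This corresponds to one forward and one backward pass through $F$. We count only queries, and work in exact arithmetic.

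The function $f$ is $L$-weakly convex, and $\partial f(x)$ is the convex hull of the gradients of the active components. For $\lambda<1/L$, its Moreau envelope is

$$f_\lambda(x)=\min_{x'}f(x')+\tfrac1{2\lambda}\|x'-x\|^2 .$$

Let $\hat x$ be the minimizer. Then $\nabla f_\lambda(x)=(x-\hat x)/\lambda\in\partial f(\hat x)$, and $f_\lambda$ is $\big(\frac1\lambda+\frac1{\lambda(1-\lambda L)}\big)$-smooth [TJNO19, Lemma 1].

**Definition 1** ([TJNO19]). A point $x$ is an *$\varepsilon$-first-order stationary point* ($\varepsilon$-FOSP) if $\|\nabla f_{1/(2L)}(x)\|\le\varepsilon$.

Rescaling $x$ and $f$ preserves $N$ and $\kappa$. Through Section 4 we normalize $L=1/100$ and $\varepsilon=6$, so that $\Delta=\Theta(N)$ and $G=\Theta(\kappa)$.

### 2.2 Descent on the Moreau envelope

At a point $x$, put $b=F(x)$ and $A=J(x)$. The prox-linear step is

$$d^*=\arg\min_d\ \tfrac12\|d\|^2+\max_{y\in\mathcal Y}\langle y,b+Ad\rangle.\tag{1}$$

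> **Algorithm 1 (outer loop).** Starting at $x=x_0$, repeat:
> 1. Find $d$ with $\|d-d^*\|\le\frac1{10}\max\{1,\|d^*\|\}$.
> 2. If $\|d\|\le2$, return $x$. Otherwise set $x\leftarrow x+d/(2\|d\|)$.

**Lemma 1.** *Algorithm 1 returns an $\varepsilon$-FOSP within $K=\lceil8\Delta/3\rceil+1=O(N)$ iterations.*

The proof is in Appendix A.1. As [TJNO19] point out, an accurate dual solution need not give an equally accurate primal value. Algorithm 1 only needs accuracy in distance, which a dual solution does provide.

### 2.3 Products with the Jacobian

The oracle returns $A^\top y$ directly, while $Av$ requires a finite difference. The next lemma, proved in Appendix A.2, accounts for the resulting error.

**Lemma 2.** *Fix $x$, with $F(x)$ known, and $\eta>0$. Adaptive requests for products $Av$ ($v\in\mathbb R^p$) and $A^\top y$ ($y\in\mathcal Y$) can be answered with one query each, so that all answers are exact for a single matrix $\hat A$ with $\|\hat A-A\|_F\le\eta$.*

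For $\eta\le1$, the solutions of (1) for $A$ and $\hat A$ have norm at most $G+1$. By strong convexity, their squared distance is at most $2\eta(G+1)$. Taking $\eta$ small, it therefore suffices to achieve

$$\|d-d^*\|\le\tfrac1{20}\max\{1,\|d^*\|\}\tag{2}$$

using exact products with a matrix, still denoted $A$, whose rows are within distance $1$ of those of $J(x)$.

## 3 Deterministic finite minimax optimization

Suppose $A=\bar A+E$, where $\bar A$ is known and the rows of $E$ have norm at most $s$, with $s\ge1$. We first solve (1) over the unit ball. On $Z=\{\|d\|\le1\}\times\mathcal Y$, with $z=(d,y)$, define

$$\Phi(z)=(d+A^\top y,\,-b-Ad),\qquad \omega(z)=\tfrac12\|d\|^2+\sum_iy_i\log y_i,$$

$$\rho(z,z')^2=\|d-d'\|^2+\|\sqrt y-\sqrt{y'}\|^2 .$$

The following method learns $E$ on the span of its iterates. At each step it solves the learned model in a small $\rho$-ball, which is a convex set, and uses the solution to cut the domain.

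> **Algorithm 2 (inner solver, with accuracy $\delta$ and radius $r$).** Set $C_0=Z$. For $t=0,1,\dots$, while $C_t\neq\emptyset$:
> 1. Let $z_t=(d_t,y_t)$ minimize $\omega$ on $C_t$, and evaluate $\Phi(z_t)$.
> 2. Let $P_t$ project onto $\operatorname{span}(d_0,d_0',\dots,d_{t-1},d_{t-1}',d_t)$. Put $E_t=E(I-P_t)$ and
> $$\Phi_t(z)=\Phi(z)-\big(E_t^\top(y-y_t),\,-E_td\big).$$
> 3. In $Z_t=\{z\in Z:\rho(z,z_t)\le r\}$, find $z_t'=(d_t',y_t')$ with $\langle\Phi_t(z_t'),z_t'-z\rangle\le0$ for all $z\in Z_t$.
> 4. Evaluate $\Phi(z_t')$ and set $C_{t+1}=\{z\in C_t:\langle\Phi(z_t'),z_t'-z\rangle\ge\delta\}$.

The model $\Phi_t$ involves $E$ only through $EP_t$ and $E^\top y_t$, which are known. Step 3 is a continuous variational inequality on a compact convex set, so it has a solution and needs no queries. Each iteration costs four products.

**Lemma 3.** *With $O(\log(2G))$ runs of Algorithm 2, one can achieve (2) using $\tilde O(s^{2/3})$ products in total.*

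The proof is in Appendix A.3.

**Theorem 1 (Deterministic upper bound).** *There is a deterministic algorithm that finds an $\varepsilon$-FOSP of (P) with*

$$\tilde O\big(\min\{N\kappa^{2/3},\ m+Nm^{2/5}\}\big)$$

*queries.*

*Proof.* The first bound follows from Lemmas 1 and 3 with $\bar A=0$ and $s=G+1$.

For the second, compute the whole Jacobian with $m$ queries once every $s$ outer iterations, and use it as $\bar A$. Outer steps have length $1/2$, so the rows of $E$ have norm at most $s+1$. The total cost is $\lceil K/s\rceil m+\tilde O(Ks^{2/3})$. Take $s=\lceil m^{3/5}\rceil$. ∎

## 4 Randomized finite minimax optimization

The dual of (1) is to minimize

$$q(y)=\tfrac12\|A^\top y\|^2-\langle b,y\rangle$$

over $\mathcal Y$. A minimizer $y^*$ satisfies $d^*=-A^\top y^*$ and

$$q(y)-q(y^*)\ge\tfrac12\|A^\top(y-y^*)\|^2.\tag{3}$$

Thus $q$ depends on $A$ only through the lengths $\|A^\top u\|$. A rough additive estimate of these lengths already speeds up its minimization.

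**Lemma 4.** *Suppose a known matrix $S$ and a known $\gamma\ge1$ satisfy*

$$\big|\,\|S^\top u\|-\|A^\top u\|\,\big|\le\gamma\|u\|_1\quad\text{for all }u\in\mathbb R^m.\tag{4}$$

*Then (2) can be achieved with $\tilde O(\gamma)$ products.*

*Proof.* Define the norm $|u|^2=\|S^\top u\|^2+\gamma^2\|u\|_1^2$. By (4), $q$ is $2$-smooth in this norm. Given $y_0\in\mathcal Y$, let

$$\omega_0(y)=\tfrac12\|S^\top(y-y_0)\|^2+\gamma^2\Big(\log m+\sum_iy_i\log y_i\Big).$$

This function is nonnegative, and it is $1$-strongly convex in $|\cdot|$ on $\mathcal Y$ by Pinsker's inequality. Under these conditions, Nesterov's accelerated method [Nes05, Theorem 2] uses $T$ gradients at points of $\mathcal Y$ and returns $y_1$ with $q(y_1)-q(y^*)\le8\omega_0(y^*)/T^2$. Each gradient costs two products.

By (3) and (4),

$$\omega_0(y^*)\le2\big(q(y_0)-q(y^*)\big)+\gamma^2(4+\log m).$$

With $T=\lceil160\gamma\sqrt{4+\log m}\rceil$, the new gap is therefore at most half the old gap plus $1/3200$.

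Start from a vertex maximizing $\langle b,y\rangle$, whose gap is at most $(G+1)^2/2$. After $O(\log(2G))$ restarts the gap is at most $1/800$. By (3), $d=-A^\top y$ then satisfies $\|d-d^*\|\le1/20$. ∎

> **Algorithm 3 (sketched descent, with period $s$ and sketch size $r$).** Run Algorithm 1 for at most $K$ iterations, as follows.
> 1. At the first iteration, and every $s$ iterations after it, draw $\Omega\in\mathbb R^{p\times r}$ with independent $\mathcal N(0,1/r)$ entries. Compute $S\approx J(x)\Omega$ by $r$ finite differences, with error at most $1$ in each row.
> 2. Compute each step $d$ by Lemma 4 with the most recent $S$.

**Theorem 2 (Randomized upper bound).** *For any $\xi\in(0,1)$ and suitable $r,s$, Algorithm 3 finds an $\varepsilon$-FOSP of (P) with probability at least $1-\xi$ using*

$$\tilde O\big(N\kappa^{1/2}+(N\kappa)^{2/3}\big)$$

*queries. Here the tilde also hides powers of $\log(2/\xi)$.*

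*Proof.* Consider a sketch taken at $x'$, and condition on the history before $\Omega$ is drawn. Let $U=\operatorname{conv}\{\pm\nabla f_i(x')\}$. The matrix deviation inequality [Ver18, Theorem 9.1.1] gives

$$\mathbb E\sup_{v\in U}\big|\,\|\Omega^\top v\|-\|v\|\,\big|\le\frac C{\sqrt r}\,\mathbb E_{\zeta\sim\mathcal N(0,I)}\sup_{v\in U}|\langle\zeta,v\rangle|\le CG\sqrt{\frac{2\log 2m}r}.$$

The supremum on the left is a $(G/\sqrt r)$-Lipschitz function of the standard Gaussian matrix $\sqrt r\,\Omega$. By Gaussian concentration, it is at most

$$\gamma_0=C'G\sqrt{\log(2mK/\xi)/r}$$

with probability at least $1-\xi/K$. A union bound covers all sketches.

Moving each row of a matrix $M$ by at most $a$ changes $\|M^\top u\|$ by at most $a\|u\|_1$. While a sketch is in use, the rows of $J$ move by at most $s$. Hence (4) holds at every iteration with $\gamma=\gamma_0+s+2$. This implication is deterministic, so it is unaffected by the dependence of later iterates on $\Omega$.

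By Lemmas 1 and 4, the total cost is

$$O(\lceil K/s\rceil r)+\tilde O\big(K(s+G/\sqrt r)\big).$$

If $K\ge\sqrt G$, take $s=\lceil\sqrt G\rceil$ and $r=\lceil G\rceil$, which gives $\tilde O(K\sqrt G)$. Otherwise take $s=K$ and $r=\lceil(KG)^{2/3}\rceil$. Since $K^2\le(KG)^{2/3}$ in this case, the cost is $\tilde O((KG)^{2/3})$. ∎

**Remark 1.** The sketch measures all $m$ gradients, including those of components that become active only later. In high dimension, an adversary can place those gradients orthogonally to any deterministic choice of sketch directions. The next section shows that no other deterministic strategy makes up for this.

## 5 Lower bound for deterministic algorithms

**Theorem 3 (Deterministic lower bound).** *Let $C\le N\le\kappa^2$ and $m'=m/\log(2m)$. For every deterministic algorithm there is an instance of (P), in dimension $O(N\kappa^{2/3})$, on which it needs at least*

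$$c\,\min\{N\kappa^{2/3},\ m'+N(m')^{2/5}\}$$

*queries to output an $\varepsilon$-FOSP.*

**Remark 2.** The condition $N\le\kappa^2$ says that $L\Delta\le G^2$. For arbitrary fixed $L,G,\Delta$, apply the theorem with gap $\min\{\Delta,G^2/L\}$. Together with Theorem 2, this separates $\tilde\Omega(\varepsilon^{-8/3})$ deterministic queries from $\tilde O(\varepsilon^{-5/2})$ randomized queries, for example at $m=\lceil\varepsilon^{-2}\rceil$.

The instance is a chain of $n$ blocks, each costing $k$ queries. Enforcing a block takes about $k$ components with gradients of size $k^{3/2}$. Smoothness allows such gradients to be replaced once every $k^{3/2}$ blocks. So about $k^{5/2}$ components suffice, which explains both exponents in the theorem.

The following lemma hides the constraints from dual queries. Its proof is in Appendix A.4.

**Lemma 5.** *Let $T\ge2$ and $m_0=\lceil CT\log T\rceil$. Vectors $y_1,\dots,y_T\in\mathbb R^{m_0}$ arrive adaptively. After seeing $y_j$, one can choose $w_j\perp y_1,\dots,y_j$ so that $W=[w_1,\dots,w_T]$ has rows of norm at most $2$ and satisfies $\|Wu\|_\infty\ge\frac12\|u\|_\infty$ for all $u$.*

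Both properties of $W$ are preserved when columns are deleted.

### 5.1 The hard instance

Fix integers $k\ge2$ and $n\ge8$. The variables are a scalar *clock* $\tau$ and a vector $x=(x_1,\dots,x_n)$ of blocks. There are two types of block.

- A *short* block is one coordinate $a_t=b_t$. We set $h_t=(1)$.
- A *long* block is $x_t=(a_t,z_1,\dots,z_{k-1},b_t)$. We set $h_t=(1,k^{-1/2},\dots,k^{-1/2},1)$. Its *links* are the $k$ differences $z_j-z_{j-1}$, where $z_0=a_t/\sqrt k$ and $z_k=b_t/\sqrt k$.

In both cases $1\le\|h_t\|^2\le3$, and all links vanish on $h_t$. The *level* of block $t$ is $l_t=\langle h_t,x_t\rangle/\|h_t\|^2$. In a long block it is a weighted average of $\sqrt k\,z_0,\dots,\sqrt k\,z_k$, so

$$|a_t-l_t|,\ |b_t-l_t|\le k^{3/2}\max_j|z_j-z_{j-1}|.\tag{5}$$

**The chain.** Fix two smooth, bounded, nondecreasing functions $\sigma,\psi$ with bounded first and second derivatives. We require $\sigma=0$ on $(-\infty,0]$ and $\sigma=1$ on $[1,\infty)$. We also require $\psi\ge1$ everywhere and $\psi'\ge12$ on $[-3,3]$. Put $\theta_0=1$ and

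$$\chi_t=\sigma\Big(b_t^2+\sum_{u>t}\|x_u\|^2\Big),\qquad\theta_t=\chi_t\,\sigma(l_t-2),\qquad\pi_t=\chi_t\psi(l_t)+(1-\chi_t)\psi(a_t),$$

$$H_\nu(x)=\sum_{t=1}^n\theta_{t-1}(\pi_t+\nu)\quad(|\nu|\le1),\qquad \mathrm{cnt}(x)=\sum_{t=1}^n\theta_{t-1}.$$

We compare $H_\nu$ with a function of the levels alone,

$$H_\nu^\circ(x)=\sum_{t=1}^n\sigma(l_{t-1}-2)\,(\psi(l_t)+\nu),\qquad l_0:=3.$$

Call term $t$ *live* at $x$ if $l_{t-1}>2$, and let $t^*$ be the last live term. A term that is not live vanishes at $x$ to second order in both sums. For $t\le t^*-2$, the two versions of term $t$ agree near $x$, because $\|x_{t^*-1}\|>2$ makes the relevant $\chi$'s equal to $1$. Therefore:

$$\text{only terms }t^*-1\text{ and }t^*\text{ contribute to the gradient and Hessian of }H_\nu-H_\nu^\circ\text{ at }x.\tag{6}$$

Each term has gradient and Hessian of norm $O(1)$, and $H^\circ_\nu$ couples only neighboring blocks. It follows that $H_\nu$ is $O(1)$-smooth and $C_0\sqrt n$-Lipschitz for an absolute constant $C_0$.

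Let $R=C_0\sqrt n+1$. Let $Q(x)=\frac12\|x\|^2$ for $\|x\|\le R$, and $Q(x)=R\|x\|-R^2/2$ otherwise.

**The penalty.** Let $\Gamma=C_2k^{3/2}$ and $B=\lceil C_3\Gamma\rceil$, for large constants $C_2,C_3$ chosen below. Assume that either $n<B$ or $B$ divides $n$. *Epoch* $e$ consists of the blocks with $(e-1)B<t\le eB$. All blocks in an epoch have the same type.

Let $D_ex$ list the links of epoch $e$, and let $W_e$ be a matrix with $m_0$ rows and the two properties in Lemma 5. Define

$$\ell_e(x)=\Gamma W_eD_ex\in\mathbb R^{m_0},$$

with $\ell_e=0$ for a short epoch. Since $\|D_e\|\le2$, each entry of $\ell_e$ is $4\Gamma$-Lipschitz.

Choose a smooth cutoff $\alpha_e(\tau)\in[0,1]$ that equals $1$ on $[(e-1)B-3,\,eB+3]$ and is supported in $[(e-\frac43)B,\,(e+\frac13)B]$, with $\alpha_e'=O(1/B)$ and $\alpha_e''=O(1/B^2)$. Epochs of equal parity have disjoint supports.

Let $\mathrm{sat}$ be smooth, odd, nondecreasing and equal to the identity on $[-B^2,B^2]$. Choose it so that its value and first two derivatives are $O(B^2)$, $O(1)$ and $O(B^{-2})$. For $i\le m_0$ and $o\in\{0,1\}$, put

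$$v_{i,o}(\tau,x)=\sum_{e\equiv o\ (\mathrm{mod}\ 2)}\alpha_e(\tau)\,\mathrm{sat}(\ell_{e,i}(x)).$$

These functions are $O(1)$-smooth and $O(B)$-Lipschitz. The instance is

$$f(\tau,x)=Q(x)-H_0(x)+|\tau-\mathrm{cnt}(x)|+P(\tau,x),\qquad P=\max_{i,o}|v_{i,o}|.\tag{7}$$

It is the maximum of the $8m_0$ functions $Q-H_\nu+\nu\tau\pm v_{i,o}$ with $\nu=\pm1$. These are $O(k^{3/2}+\sqrt n)$-Lipschitz and $L_0$-smooth for an absolute constant $L_0\ge1$. Moreover $f(0)-\inf f=O(n)$.

### 5.2 Absence of stationary points

**Lemma 6.** *If $l_n<3$, every element of $\partial f(\tau,x)$ has norm greater than $1/2$.*

*Proof.* Suppose some subgradient has norm at most $1/2$. It has the form

$$\big(\nu+\zeta,\ \ \nabla Q-\nabla H_\nu+w\big),$$

where $\nu$ is a subgradient of $|\cdot|$ at $\tau-\mathrm{cnt}(x)$ and $(\zeta,w)\in\partial P(\tau,x)$. The vector $w$ is orthogonal to every $h_t$. It also satisfies $\langle w,x\rangle\ge0$, because active terms $\pm v_{i,o}$ are nonnegative and $\mathrm{sat}$ is nondecreasing and preserves signs.

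*Step 1: the penalty is bounded.* If $\|x\|>R$, the $x$-part of the subgradient has inner product at least $\|x\|$ with $x$, a contradiction. Hence $\nabla Q=x$.

Let $r=(x_t-l_th_t)_t$. Then $\langle x,r\rangle=\|r\|^2$, $\langle w,r\rangle=\langle w,x\rangle$ and $\langle\nabla H_\nu^\circ,r\rangle=0$. Pairing the subgradient with $r$ and using (6) gives

$$\|r\|^2+\langle w,x\rangle\le C_1\|r\|,$$

where $C_1$ does not depend on $C_2$ or $C_3$. So $\|r\|\le C_1$, and $|\ell_{e,i}(x)|=|\ell_{e,i}(r)|\le4\Gamma C_1$. For large $C_3$, $\mathrm{sat}$ is the identity on this range. Consequently

$$P=\langle w,x\rangle\le C_1^2.\tag{8}$$

*Step 2: the clock equals the count.* We have $|\zeta|=O(\Gamma C_1/B)<1/2$ for large $C_3$. Thus $|\nu|<1$, which forces $\tau=\mathrm{cnt}(x)$.

*Step 3: there is a descent direction.* Let $t$ be the first index with $l_t<3$. Term $t$ is live, so $t\le t^*$. Since $\sigma(l_{t-1}-2)=1$ and $\psi+\nu\ge0$,

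$$\langle x-\nabla H_\nu^\circ+w,\,h_t\rangle\le\|h_t\|^2l_t-\psi'(l_t)\le-3.$$

It suffices to show that $|\langle\nabla(H_\nu-H_\nu^\circ),h_t\rangle|\le1$. The subgradient then has norm at least $2/\sqrt3$, a contradiction.

If $t<t^*-2$, this derivative is zero, because the two terms in (6) do not involve block $t$.

Otherwise $t\ge t^*-2$. We have $\theta_u=1$ for $u\le t-2$ and $\theta_u=0$ for $t^*\le u<n$. Hence $\tau=\mathrm{cnt}(x)\in[t^*-3,t^*]$. So $\alpha_e(\tau)=1$ for the epochs containing blocks $t^*-2,\dots,t^*$. By (5), (8) and the lower bound on $\|W_e\,\cdot\|_\infty$, each of these blocks $u$ satisfies

$$|a_u-l_u|,\ |b_u-l_u|\le\eta:=2C_1^2/C_2.$$

Let $u\in\{t^*-1,t^*\}$ be live, and suppose $\eta<1$. If $u\ge2$, then $b_{u-1}>1$, so $\chi_{u-1}=1$ near $x$. Term $u$ of $H_\nu-H_\nu^\circ$ is therefore locally equal to

$$\sigma(l_{u-1}-2)\,(1-\chi_u)\,\big(\psi(a_u)-\psi(l_u)\big).$$

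Since $a_u-l_u$ is constant along $h_t$, the derivative of this expression along $h_t$ is $O(\eta)$. Taking $C_2$ large completes the proof. ∎

It follows that no point with $x_n=0$ is a $\frac12$-FOSP. Otherwise its proximal point would lie within distance $1/4$, hence satisfy $l_n<3$, and would have a subgradient of norm at most $1/2$.

### 5.3 Proof of Theorem 3

Let $T=(k+1)\min\{n,B\}$ be the number of coordinates in a long epoch. Take $m_0$ from Lemma 5 for $2T$ vectors. We present the algorithm with $f(\tau,U^\top X)$, where $X\in\mathbb R^{2(k+1)n}$ and $U$ has orthonormal columns. This preserves the properties proved above. Number the coordinates of $x$ consecutively, block by block.

**The adversary.** In round $j$ the algorithm submits $(\tau^j,X^j,y^j)$, and the adversary fixes coordinate $j$. If the algorithm stops early, we treat its output as the next query and pad with arbitrary queries. In round $j$:

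1. If coordinate $j$ starts epoch $e$, make the epoch long if at most $T$ earlier queries had $\alpha_e(\tau)\ne0$. Otherwise make it short.
2. Choose column $j$ of $U$ orthogonal to the earlier columns and to $X^1,\dots,X^j$. Thus $x^j=U^\top X^j$ vanishes from coordinate $j$ on.
3. If a link joins coordinates $j$ and $j+1$, choose its column of $W_e$ as described next.

Let $\hat y^j_{i,o}$ be the net signed weight that $y^j$ puts on $v_{i,o}$. Epoch $e$ contributes $\Gamma D_e^\top W_e^\top\tilde y^{j,e}$ to the $x$-gradient in round $j$, where

$$\tilde y^{j,e}_i=\alpha_e(\tau^j)\,\mathrm{sat}'(\ell_{e,i}(x^j))\,\hat y^j_{i,\,e\bmod2}.$$

This vector is known in round $j$, because all links starting at coordinate $j$ or later vanish at $x^j$.

When a long epoch starts, feed its at most $T$ earlier nonzero vectors $\tilde y^{\cdot,e}$ to Lemma 5 and discard the resulting columns. Then feed in $\tilde y^{j,e}$ in each of the epoch's $T$ rounds, and keep the column whenever item 3 needs one.

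**Consistency.** We check that the answer in round $j$ depends only on choices made by then. Links starting at coordinate $j$ or later contribute nothing to the values. They contribute nothing to the gradient either, since their columns are orthogonal to $\tilde y^{j,e}$. Earlier links involve only coordinates up to $j$.

Let block $t$ contain coordinate $j$. At $x^j$, we have $\chi_u=0$ and $\nabla\chi_u=0$ for $u\ge t$. Hence terms after $t$ vanish to first order, and term $t$ agrees to first order with $\theta_{t-1}(\psi(a_t)+\nu)$. The gradients of $Q$ and of the remaining $\chi_u$ are supported on the nonzero coordinates of $x^j$. So the answer can be computed in round $j$, and it agrees with the final instance.

**Number of rounds.** There are $(k+1)n/T$ epochs, and each query has $\alpha_e\ne0$ for at most two of them. If there were at most $(k+1)n/4$ rounds, at most half of the epochs would be short. The long epochs alone would then take $(k+1)n/2$ rounds, a contradiction.

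So there are more than $(k+1)n/4$ coordinates, and the last block starts after coordinate $kn/8+1$. An algorithm making at most $kn/8$ queries therefore outputs a point with $x_n=0$, which is not a $\frac12$-FOSP.

**Parameters.** Rescale $(L_0,\frac12)$ to $(L,\varepsilon)$. For small constants $c_1,c_2$, take

$$k=\Big\lfloor c_1\min\big\{\kappa^{2/3},\ \max\{m'/N,\,(m')^{2/5}\}\big\}\Big\rfloor,\qquad n=\lfloor c_2N\rfloor.$$

If $n\ge B$, round $n$ down to a multiple of $B$, losing at most a factor of two.

The gap is at most $\Delta$. The Lipschitz constant is at most $G$, since $k^{3/2}$ and $\sqrt n$ are both at most small multiples of $\kappa$. Also $T=O(\min\{kn,k^{5/2}\})=O(c_1m')$, so $8m_0\le m$. Repeating components gives exactly $m$. For $k\ge2$, the bound $kn/8$ proves the theorem.

If $k<2$, the claimed bound is $\Omega(N)$. In that case use the single function $Q-H_0$ with $n$ short blocks. Step 3 of Lemma 6 applies with $\nu=\eta=0$ and $w=0$, and item 2 of the adversary forces $n$ queries. ∎

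## 6 Conclusion

Finite minimax problems are strictly easier than general nonconvex–concave problems. Their deterministic query complexity grows as $m^{2/5}\varepsilon^{-2}$ and levels off at $\varepsilon^{-8/3}$, up to logarithms. A reusable Gaussian sketch lowers the latter to $\varepsilon^{-5/2}$. We have not determined the optimal randomized exponent, and $5/2$ may be improvable. Our bounds also concern queries only: the algorithms solve explicit auxiliary problems between queries, and we claim no improvement in running time.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Let $\varphi$ be the Moreau envelope of $f$ with parameter $\lambda=1$. It is $3$-smooth, and $\hat d=-\nabla\varphi(x)$ minimizes the $(1-L)$-strongly convex function $f(x+d)+\frac12\|d\|^2$. This function differs from the $1$-strongly convex objective in (1) by at most $\frac L2\|d\|^2$. Adding the two strong convexity inequalities gives

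$$(2-L)\|d^*-\hat d\|^2\le L\big(\|d^*\|^2+\|\hat d\|^2\big)\le3L\|d^*\|^2+2L\|d^*-\hat d\|^2.$$

With $L=1/100$, this yields $\|d^*-\hat d\|\le\|d^*\|/8$.

**Case 1: $\|d\|>2$.** Then $1\le\|d^*\|\le\frac{10}9\|d\|$, so $\|d-\hat d\|\le\|d\|/4$. The step decreases $\varphi$ by at least $\frac38\|d\|-\frac38\ge\frac38$. Since $\varphi(x_0)-\inf\varphi\le\Delta$, this case occurs at most $8\Delta/3$ times.

**Case 2: $\|d\|\le2$.** Then $\|d^*\|\le20/9$ and $\|\hat d\|\le5/2$. The $L$-strongly convex function $f+L\|\cdot-x\|^2$ has the subgradient $-(1-2L)\hat d$ at $x+\hat d$. Its minimizer is therefore within $5/(2L)$ of $x+\hat d$. Hence

$$\|\nabla f_{1/(2L)}(x)\|\le2L\Big(\frac5{2L}+\frac52\Big)\le6.\qquad∎$$

### A.2 Proof of Lemma 2

Maintain an orthonormal basis $v_1,v_2,\dots$ for the span of the requested vectors $v$, with projection $P$. For a new basis vector $v_j$, a sufficiently small difference quotient of $F$ approximates $Av_j$ within $2^{-j}\eta$. Project this approximation onto the affine space

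$$\{a:\langle y,a\rangle=\langle A^\top y,v_j\rangle\text{ for all previously requested }y\},$$

and call the result $a_j$. The space is known and contains $Av_j$, so the error does not increase.

Answer every request using the current matrix $\hat A=A(I-P)+\sum_ja_jv_j^\top$. Adding $v_j$ changes $\hat A$ by $(a_j-Av_j)v_j^\top$. This alters no earlier answer, because $v_j$ is orthogonal to earlier vectors $v$ and $a_j-Av_j$ is orthogonal to earlier vectors $y$. Finally, $\|\hat A-A\|_F\le\eta$. ∎

### A.3 Proof of Lemma 3

Put $\delta=1/20000$ and $V=1+\log m$, which bounds the range of $\omega$ on $Z$. Let $T$ be a power of two, and set $r^2=4V/T$. We first show that $C_T$ is empty for some $T=\tilde O(s^{2/3})$. Suppose that $C_T\neq\emptyset$.

**Movement of the iterates.** The sets $C_t$ are convex and nested. The Pythagorean inequality for Bregman projections, together with $\mathrm{KL}(y\,\|\,y')\ge\|\sqrt y-\sqrt{y'}\|^2$, gives

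$$\rho(z_t,z_u)^2\le2\big(\omega(z_t)-\omega(z_u)\big)\qquad(u<t\le T).\tag{9}$$

Summing over consecutive steps shows that $z_{t+1}\in Z_t$ for at least $T/2$ indices $t<T$. Call these indices *good*.

Next we use the Rademacher–Menshov argument. Each difference $\sqrt{y_t}-\sqrt{y_0}$ is a sum of increments over dyadic intervals, at most one of each length. For every coordinate $i$, it follows that

$$\max_{t\le T}\sqrt{y_{t,i}}\le\sqrt{y_{0,i}}+\sum_{j=0}^{\log_2T}\Big(\sum_{u=1}^{T/2^j}\big(\sqrt{y_{u2^j,i}}-\sqrt{y_{(u-1)2^j,i}}\big)^2\Big)^{1/2}.$$

Take the Euclidean norm over $i$, and telescope (9) separately for each $j$. This gives

$$\Big(\sum_i\max_{t\le T}y_{t,i}\Big)^{1/2}\le M:=1+(1+\log_2T)\sqrt{2V}.\tag{10}$$

**Error of the model.** Let

$$\beta_{t,i}=\|(P_{t+1}-P_t)E^\top e_i\|,\qquad \vartheta_t^2=\sum_iy_{t,i}\beta_{t,i}^2.$$

The projections $P_{t+1}-P_t$ are mutually orthogonal, so $\sum_t\beta_{t,i}^2\le s^2$. By (10), $\sum_t\vartheta_t^2\le s^2M^2$. Hence some good index $t$ has $\vartheta_t\le sM\sqrt{2/T}$.

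For this $t$, apply steps 3 and 4 of Algorithm 2 with $z=z_{t+1}$. Using $E_td_t=0$, we get

$$\delta\le\langle\Phi(z_t')-\Phi_t(z_t'),z_t'-z_{t+1}\rangle=\langle y_t'-y_t,E_t(d_t'-d_{t+1})\rangle-\langle y_t'-y_{t+1},E_t(d_t'-d_t)\rangle.$$

Both vectors multiplied by $E_t$ lie in the range of $P_{t+1}$ and have norm at most $2r$. The $i$th entry of each product is therefore at most $2r\beta_{t,i}$ in absolute value.

For $y\in\{y_t',y_{t+1}\}$, write $\sqrt y=\sqrt{y_t}+v$ with $\|v\|\le r$. Then

$$\sum_i|y_i-y_{t,i}|\beta_{t,i}\le\sum_i\big(2\sqrt{y_{t,i}}\,|v_i|+v_i^2\big)\beta_{t,i}\le2r\vartheta_t+r^2s.$$

Combining these estimates,

$$\delta\le6r(2r\vartheta_t+r^2s)=O\big(sV^{3/2}T^{-3/2}\log(2T)\big).$$

This fails for a suitable $T=\tilde O(s^{2/3})$, so the algorithm stops by then.

**Recovering a solution.** When it stops, $\max_{z\in Z}\min_t\langle\Phi(z_t'),z_t'-z\rangle<\delta$. By the minimax theorem, there are convex weights $\lambda_t$ with

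$$\sum_t\lambda_t\langle\Phi(z_t'),z_t'-z\rangle<\delta\quad\text{for all }z\in Z.$$

Finding them needs no queries. By convexity–concavity, $\sum_t\lambda_tz_t'$ has primal–dual gap at most $\delta$. Its $d$-part is thus within $\sqrt{2\delta}=1/100$ of the minimizer over the unit ball.

For a radius $R\ge1$, rescale $d$ by $R$ and divide the objective by $R^2$. This replaces $E$ by $E/R$. At the same cost, we obtain a point $d_R$ within $R/100$ of the minimizer over the ball of radius $R$.

Try $R=1,2,4,\dots$ until $\|d_R\|\le R/2$. Since $\|d^*\|\le G+1$, this takes $O(\log(2G))$ runs. At the final radius the constrained minimizer is interior, so it equals $d^*$. If $R>1$, the failure of the preceding test implies $\|d^*\|\ge R/4-R/200\ge R/5$. In either case $d_R$ satisfies (2). ∎

### A.4 Proof of Lemma 5

We use a determinant potential of the kind familiar from online row sampling [CMP16]. Put $\mu=1/(4T^2)$. Each index $i\le m_0$ is *unused*, *open*, *closed* or a *pivot*, and all start unused. Let $\Lambda$ be diagonal, with entry $1$ at open indices and $\mu$ elsewhere. Let the rows of $Y$ be an orthonormal basis for the vectors received so far. Put $M=Y\Lambda Y^\top$, so that $\mu I\preceq M\preceq I$.

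When $y_j$ arrives, update $Y$ and proceed as follows.

1. Take an unused index $i$ and compute $\lambda=(Ye_i)^\top M^{-1}Ye_i$. If $\lambda>1$, open $i$ and repeat with another unused index.
2. Otherwise make $i_j=i$ a pivot, and set $c_j=\Lambda Y^\top M^{-1}Ye_i$ and $w_j=e_i-c_j$.
3. Permanently close every open index $l$ with $\sum_{j'\le j}c_{j',l}^2>1$.

By construction,

$$Yw_j=0,\qquad\sum_lc_{j,l}^2/\Lambda_{ll}=\lambda\le1.$$

Thus $\|c_j\|\le1$, and $|c_{j,l}|\le1/(2T)$ whenever $l$ is not open.

**Properties of $W$.** Pivots are never open. Hence $|(Wu)_{i_j}-u_j|\le\frac12\|u\|_\infty$, which gives $\|Wu\|_\infty\ge\frac12\|u\|_\infty$. A pivot row has norm at most $1+\sqrt{T\mu}\le2$. By the closing rule, any other row has squared norm at most $2+T\mu\le4$.

**Supply of indices.** At most $T$ indices are closed, because $\sum_j\|c_j\|^2\le T$. The determinant of $M$ starts at $1$ (for the empty matrix) and never exceeds $1$. It changes in three ways:

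- Appending a row to $Y$ multiplies it by a Schur complement, which is at least $\mu$.
- Closing $l$ multiplies it by $1-(1-\mu)(Ye_l)^\top M^{-1}Ye_l$. This is at least $\mu$, since $M\succeq Ye_l(Ye_l)^\top$ while $l$ is open.
- Opening an index multiplies it by $1+(1-\mu)\lambda\ge3/2$.

There are therefore at most $2T\log(1/\mu)/\log(3/2)=O(T\log T)$ openings, in addition to the $T$ pivots. For large $C$, an unused index is always available. ∎
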